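\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{On Provably Best Bounds for Bilevel Linear Programs:\\ A Single Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{single-level relaxation} (SLR) of a bilevel linear program gives a lower
bound on its optimal value, and the follower's response to the relaxed solution gives
an upper bound. Ketkov and Prokopyev recently proved that neither bound can be
uniformly improved at comparable cost, even for min-max problems. Their result assumes
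$P\neq NP$ for continuous problems, and $\Delta_2^P\neq\Sigma_2^P$ for integer problems
when a mixed-integer linear programming (MILP) oracle is available. We give a simpler
proof of all cases of this result. It uses one min-max program with bounded
coefficients, whose optimal value is determined by rounding the leader's decision.
The same program serves for both bounds and for both types of variables. In particular,
the continuous upper bound no longer requires determinant estimates or exponentially
large weights.
\end{abstract}

\section{Introduction}

In \emph{bilevel optimization}, a \emph{leader} commits to a decision and a
\emph{follower} responds optimally to it; see \cite{Kleinert2021} for a survey. We
study optimistic problems with rational data of the form
\[
[\textbf{BP}]:\quad z^*:=\min_{\bx,\by^*}\Big\{\mathbf a^\top\bx+\mathbf d^\top\by^*:\;
\bx\in X,\;\; \by^*\in\argmin_{\by\in Y(\bx)}\mathbf g^\top\by\Big\},
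\]
where $X:=\{\bx\geq\zero:\mathbf H\bx\leq\mathbf h\}$ and
$Y(\bx):=\{\by\geq\zero:\mathbf L\bx+\mathbf F\by\leq\mathbf f\}$. In a \emph{bilevel
linear program} (BLP) all variables are continuous. In an \emph{integer bilevel linear
program} (IBLP) both sets are restricted to their integer points. If
$\mathbf g=-\mathbf d$, then the follower maximizes the leader's objective, and we speak
of a \emph{min-max} problem. As in \cite{KP2026}, we assume throughout:
\begin{itemize}
\item[\textbf{A1.}] The set $X$ and all sets $Y(\bx)$, $\bx\in X$, are nonempty and bounded.
\end{itemize}

\subsection{Single-Level Relaxation}

If the leader is allowed to choose the follower's variables as well, then
[\textbf{BP}] becomes
\[
[\textbf{SLR}]:\quad z^*_{SLR}:=\min\big\{\mathbf a^\top\bx+\mathbf d^\top\by:\;
\bx\in X,\;\by\in Y(\bx)\big\}.
\]
Let $\tilde z^*_{SLR}$ be the value of the linear programming (LP) relaxation of
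[\textbf{SLR}]. For a BLP, let $z^*_{KKT}$ be the value of the LP relaxation of the
MILP obtained from the follower's Karush--Kuhn--Tucker conditions, with any big-$M$
constant for which that MILP is exact. This LP has the same objective as
[\textbf{SLR}] and contains all of its constraints. Hence,
\begin{equation}\label{eq:sandwich}
\tilde z^*_{SLR}\leq z^*_{SLR}\leq z^*
\qquad\text{and, for BLPs,}\qquad z^*_{SLR}\leq z^*_{KKT}\leq z^*.
\end{equation}
For an upper bound, take the leader's part $\hat\bx$ of an optimal solution of
[\textbf{SLR}] and an optimal response $\hat\by$ of the follower to $\hat\bx$. Then
$\hat z_U:=\mathbf a^\top\hat\bx+\mathbf d^\top\hat\by\geq z^*$. We write $\hat z^*_U$
for the least value of $\hat z_U$ over all such choices.

A \emph{uniform improvement} of a bound is a valid bound that is strictly better on
every instance where the original one differs from $z^*$. A bound with no uniform
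improvement within given computational resources is called \emph{provably best}.
Busygin and Pasechnik \cite{Busygin2006} and Kahruman-Anderoglu et al.\
\cite{Kahruman2016} obtain results of this type for graph problems, by showing that it
is hard to recognize when a bound is tight. Ketkov and Prokopyev \cite{KP2026} bring
this approach to bilevel optimization. Their main result is that the six bounds in
Table~\ref{tab:summary} are provably best for min-max problems.

The hardness of [\textbf{BP}] itself goes back to Jeroslow \cite{Jeroslow1985}, and to
Hansen et al.\ \cite{Hansen1992} for min-max BLPs. Sugishita and Carvalho
\cite{SC2025} show that testing a given point of a BLP for optimality is
$coNP$-complete. The upper bounds in Table~\ref{tab:summary} require more, since the
point must come from the unique optimal solution of the relaxation of a min-max problem.

\subsection{Our Contributions}

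We reprove all results of Table~\ref{tab:summary} under their original assumptions.
\begin{itemize}
\item We associate with a quantified Boolean formula a min-max program with a parameter
$\theta$. Its value is $\theta$ if the formula is true, and $1$ otherwise
(Lemma~\ref{lem:value}).
\item The choice $\theta=0$ settles the four lower bounds (Theorem~\ref{thm:lower}).
It also gives the hardness of computing $\hat z^*_U$ (Corollary~\ref{cor:tightest}).
\item The choice $\theta=\frac12$ settles the two upper bounds (Theorem~\ref{thm:upper}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llllll}
\toprule
Class & Bound & Resources & Assumption & In \cite{KP2026} & Here\\
\midrule
BLPs & $z^*_{SLR}$ & polynomial time & $P\neq NP$ & Theorem 1 & $\theta=0$\\
 & $z^*_{KKT}$ & polynomial time & $P\neq NP$ & Corollary 1 & $\theta=0$\\
 & $\hat z^*_U$ & polynomial time & $P\neq NP$ & Theorem 3 & $\theta=1/2$\\
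\midrule
IBLPs & $\tilde z^*_{SLR}$ & polynomial time & $P\neq NP$ & Theorem 5 & $\theta=0$\\
 & $z^*_{SLR}$ & polynomial time, MILP oracle & $\Delta_2^P\neq\Sigma_2^P$
 & Theorem 6 & $\theta=0$\\
 & $\hat z^*_U$ & polynomial time, MILP oracle & $\Delta_2^P\neq\Sigma_2^P$
 & Theorem 7 & $\theta=1/2$\\
\bottomrule
\end{tabular}
\caption{Provably best bounds for min-max problems. The results for $\hat z^*_U$ hold
even if the optimal solution of [\textbf{SLR}] and the follower's response to it are
both unique.}
\label{tab:summary}
\end{table}

Our program replaces six constructions in \cite{KP2026} and is adapted from the last of
them, which treats the integer upper bound. The switching variables $s$ and $w$ below
are taken from there. So is the encoding of a term by its number of false literals,
which is standard; see also \cite[Section~2.2]{SC2026}. Scaling a satisfiability
instance by an extra variable is likewise familiar from hardness proofs for local
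optimality \cite{Pardalos1988,Vicente1994}.

What we add is a way to make this construction work without integrality. For BLPs, the
proofs in \cite{KP2026} impose the clauses on the leader and let the follower penalize
fractional values. For the upper bound, they then estimate the least possible penalty
through concavity, Cramer's rule and Hadamard's inequality, amplify it by a weight
$3^n$, and analyze the result by a change of variables. We give the clauses to the
follower instead. It answers any decision of the leader by rounding it and choosing a
violated clause, so none of these steps is needed.

Section~\ref{sec:main} presents the program, Sections~\ref{sec:lower}
and~\ref{sec:upper} apply it to the lower and upper bounds, and
Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} We write $[m]:=\{1,\ldots,m\}$, and $\zero$, $\one$ and
$\mathbf e_j$ for the zero, all-ones and $j$-th unit vectors. As usual,
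$\Delta_2^P=P^{NP}$ and $\Sigma_2^P=NP^{NP}$.

\section{Continuous and Integer Bilevel Linear Programs}\label{sec:main}

We treat three \emph{regimes} together. Each consists of a problem class, a class of
admissible algorithms, and a complexity assumption:
\begin{itemize}
\item[(a)] BLPs and polynomial-time algorithms, assuming $P\neq NP$;
\item[(b)] IBLPs and polynomial-time algorithms, assuming $P\neq NP$;
\item[(c)] IBLPs and polynomial-time algorithms with an oracle that solves MILPs to
optimality, assuming $\Delta_2^P\neq\Sigma_2^P$.
\end{itemize}
An algorithm in (c) must be correct whichever optimal solution the oracle returns. A
rational MILP with a finite optimum has an optimal solution of polynomial encoding size
\cite[Section~4.8]{Conforti2014}, and binary search with an $NP$ oracle finds one.
Decision problems solved in regime~(c) therefore belong to $\Delta_2^P$.

Consider a quantified formula
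\[
\Phi:=\exists\,\bx\in\{0,1\}^n\;\;\forall\,\bu\in\{0,1\}^k\;\;
D_1(\bx,\bu)\wedge\cdots\wedge D_m(\bx,\bu),
\]
where each $D_j$ is a disjunction of \emph{terms}, and a term is a conjunction of at
most three literals. In regimes (a) and (b) we take $k=0$ and one literal per term.
Deciding $\Phi$ is then SAT, which is $NP$-complete \cite{Garey1979}. In regime (c) we
take $m=1$. Deciding $\Phi$ is then QSAT$_2$, which is $\Sigma_2^P$-complete
\cite{Stockmeyer1976}. Thus, \emph{in each regime, no admissible algorithm decides
whether $\Phi$ is true}.

For a term $T$, define the affine function
\[
\nu_T(\bx,\bu):=\sum_{v\in T^+}(1-v)+\sum_{v\in T^-}v,
\]
where $T^+$ and $T^-$ are the sets of variables that occur in $T$ unnegated and
negated, respectively. Every summand is nonnegative on the unit cube, and at a binary
point $\nu_T$ counts the false literals of $T$. For a fixed rational $\theta\in[0,1)$,
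let the leader choose $(s,\bx)$ and the follower choose $(w,\by,\bu)$ in
\[
[\textbf{P}_\theta]:\quad z^*=\min\big\{\theta s+V(s,\bx):\;0\leq s\leq1,\;\;
\zero\leq\bx\leq s\one\big\},
\]
where
\begin{subequations}
\begin{align}
V(s,\bx):=\max_{w,\by,\bu}\;& w+\sum_{j=1}^m y_j\\
\text{s.t. }& 0\leq w\leq1-s,\quad \zero\leq\by\leq s\one,\quad
\zero\leq\bu\leq s\one,\label{eq:box}\\
& y_j\leq2\nu_T(\bx,\bu)\quad\text{for all $j\in[m]$ and all terms $T$ of $D_j$.}
\label{eq:term}
\end{align}
\end{subequations}
The variables are continuous in regime (a) and integer in regimes (b) and (c). This
min-max problem is built from $\Phi$ in polynomial time. It satisfies \textbf{A1},
because all variables lie in $[0,1]$ and the zero vector is always feasible for each
player.

\begin{lemma}\label{lem:value}
In each regime, the optimal value of \textup{[$\textbf{P}_\theta$]} is $\theta$ if
$\Phi$ is true, and $1$ if $\Phi$ is false.
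\end{lemma}

\begin{proof}
The response $(w,\by,\bu)=(1-s,\zero,\zero)$ is always feasible, so the leader pays at
least $\theta s+1-s\geq\theta$. At $s=0$ the leader pays exactly $1$. Hence,
$\theta\leq z^*\leq1$.

Suppose that $\Phi$ is true, and let the leader choose $s=1$ and a witness
$\bx\in\{0,1\}^n$. In any feasible response, $w=0$ and $\bu$ is binary (in regime (a)
there is no $\bu$). Each $D_j$ then has a true term $T$, for which $\nu_T(\bx,\bu)=0$.
Thus, \eqref{eq:term} forces $\by=\zero$, and $z^*=\theta$.

Suppose that $\Phi$ is false, and let $(s,\bx)$ be any feasible decision of the leader.
Round $\bx$ to a nearest binary vector $\bar\bx$. There exist $\bar\bu\in\{0,1\}^k$ and
$j\in[m]$ such that $D_j(\bar\bx,\bar\bu)$ is false. Consider the response
\[
w=1-s,\qquad \by=s\,\mathbf e_j,\qquad \bu=s\,\bar\bu.
\]
It has value $1$, is integer whenever $s$ is, and satisfies \eqref{eq:box}. In
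\eqref{eq:term}, only the terms $T$ of $D_j$ need to be checked. Each of them has a
literal that is false at $(\bar\bx,\bar\bu)$. The corresponding summand of
$\nu_T(\bx,s\bar\bu)$ is at least $\frac12$ for an $\bx$-literal, and equals $1$ or $s$
for a $\bu$-literal. In both cases, $2\nu_T(\bx,s\bar\bu)\geq s=y_j$. Therefore,
$V(s,\bx)\geq1$ for every feasible $(s,\bx)$, and $z^*=1$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

A lower bound $\ell$ is provably best for a class $\mathcal C$ if the following
question has a negative answer:
\begin{itemize}
\item[] [\textbf{L-D}]: Can an admissible algorithm compute, for every instance in
$\mathcal C$, a number $\beta_L\in[\ell,z^*]$ such that $\beta_L>\ell$ whenever
$\ell<z^*$?
\end{itemize}

\begin{theorem}\label{thm:lower}
In each regime, every bound $\ell$ with $\tilde z^*_{SLR}\leq\ell\leq z^*$ is provably
best for the class of min-max problems satisfying \textup{\textbf{A1}}. By
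\eqref{eq:sandwich}, this applies to $\tilde z^*_{SLR}$, to $z^*_{SLR}$ and, for BLPs,
to $z^*_{KKT}$.
\end{theorem}

\begin{proof}
Suppose that an algorithm as in [\textbf{L-D}] exists, and run it on
[$\textbf{P}_0$]. All variables and all coefficients of the leader's objective are
nonnegative, so $\ell\geq\tilde z^*_{SLR}\geq0$. We apply Lemma~\ref{lem:value}. If
$\Phi$ is true, then $\beta_L\leq z^*=0$. If $\Phi$ is false, then $z^*=1$, so either
$\beta_L=\ell=1$ or $\beta_L>\ell\geq0$. Testing whether $\beta_L\leq0$ therefore
decides $\Phi$, a contradiction.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

Similarly, $\hat z^*_U$ is provably best for $\mathcal C$ if the following question has
a negative answer:
\begin{itemize}
\item[] [\textbf{U-D}]: Can an admissible algorithm compute, for every instance in
$\mathcal C$, a number $\beta_U\in[z^*,\hat z^*_U]$ such that $\beta_U<\hat z^*_U$
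whenever $z^*<\hat z^*_U$?
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $\mathcal C$ consist of the min-max problems satisfying \textup{\textbf{A1}} in
which \textup{[\textbf{SLR}]} has exactly one optimal solution and the follower has
exactly one optimal response to it. In each regime, $\hat z^*_U$ is provably best for
$\mathcal C$.
\end{theorem}

\begin{proof}
The single-level relaxation of [$\textbf{P}_{1/2}$] minimizes
$\frac12s+w+\sum_jy_j$. Its optimal value $0$ requires $s=w=0$, and $s=0$ forces $\bx$,
$\by$ and $\bu$ to vanish. Hence, the origin is its only optimal solution. The
follower's only optimal response to it is $(w,\by,\bu)=(1,\zero,\zero)$. Thus,
[$\textbf{P}_{1/2}$] belongs to $\mathcal C$, and $\hat z^*_U=1$.

Suppose that an algorithm as in [\textbf{U-D}] exists, and run it on this instance. By
Lemma~\ref{lem:value}, if $\Phi$ is true, then $z^*=\frac12$ and so $\beta_U<1$. If
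$\Phi$ is false, then $\beta_U\geq z^*=1$. Testing whether $\beta_U<1$ therefore
decides $\Phi$, a contradiction.
\end{proof}

This completes the proof of all results in Table~\ref{tab:summary}. Without uniqueness,
even computing $\hat z^*_U$ is hard. For BLPs this is \cite[Theorem~2]{KP2026}, and it
also follows from Lemma~\ref{lem:value}.

\begin{corollary}\label{cor:tightest}
Computing $\hat z^*_U$ is $NP$-hard for min-max BLPs and $\Sigma_2^P$-hard for min-max
IBLPs.
\end{corollary}

\begin{proof}
In [$\textbf{P}_0$], every feasible $(s,\bx)$ together with the zero response is
optimal for [\textbf{SLR}]. Hence, $\hat z^*_U=z^*$, which is $0$ if and only if $\Phi$
is true.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One min-max program and one rounding step suffice to show that the standard bounds for
continuous and integer bilevel linear programs are provably best. The construction also
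has two by-products. First, for $\theta\in\{0,\frac12\}$ all its coefficients come from
a fixed finite set. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore remain true
for pseudo-polynomial-time algorithms. Second, the proof of Theorem~\ref{thm:upper}
works with $\theta=1/K$ for any fixed integer $K\geq2$. A strict improvement of
$\hat z^*_U$ thus cannot be guaranteed even if it is required only on instances with
$\hat z^*_U\geq Kz^*>0$.

\end{document}
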